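\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tO}{\tilde O}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title{A solvable regime of the latching Potts network:\\ a threshold beyond percolation, and universal computation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An adaptive Potts associative network can pass spontaneously, or \emph{latch}, from one stored memory to another. Simulations show a change from finite to infinite latching, which has been attributed to percolation among correlated memories and proposed as a basis for recursion. Here we derive the whole latching sequence rigorously from the deterministic network equations, with symmetric Hebbian couplings, in the following regime. The network is fully connected, every unit is active in every pattern, local inhibition is instantaneous, the threshold and the temperature are small, the number of Potts states is large, and feedback and adaptation lie in an explicit range. Each pattern is weakly correlated with a few others, by distinct amounts, and is otherwise random-like. The number $p$ of patterns is arbitrary, given enough units. We prove that the network retrieves one memory at a time, and always moves to the most correlated memory that is not among the last $\ell$ retrieved, with $\ell$ given by a formula. If the correlations form a randomly ranked Erd\H{o}s--R\'enyi graph of mean degree $d$, latching remains finite across the percolation point $d=1$. It becomes infinite at $d=\frac12\ln p$, and we find the scaling function of this transition. If the correlations are designed, and the adaptation time grows with the task, a single latching sequence can run any space-bounded computation, with neuronal fatigue as its only working memory.
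\end{abstract}

\maketitle

\section{Introduction}

Attractor networks give a quantitative account of how a cue retrieves a memory \cite{Hop82,Ami87}. It is less well understood how one memory leads to the next when no further cue arrives. An order can be imposed through asymmetric couplings \cite{Som86}, or transitions can be left to fatigue, which destabilizes the current attractor \cite{Hor89}. Treves \cite{Tre05} took the second route in a network of Potts units \cite{Kan88}, each representing a cortical patch. He proposed that a transition from finite to infinite latching underlies the human capacity for recursion \cite{Hau02}.

Russo and Treves \cite{Rus12} charted the phases of this network with simulations and an approximate analysis. When local inhibition is rapid, they found nearly exponential sequence lengths, particular memories at which sequences tend to end, and endless sequences at higher storage load. They suggested that infinite latching begins when the graph of possible transitions percolates and acquires a giant component. They left open how the phases depend on the way the patterns are generated.

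Other studies have mapped the latching region numerically \cite{Abd12,Kan17}. Analytical work has addressed transitions between two memories \cite{Rus08}, most recently with dynamical mean-field theory at extensive load \cite{Bas26}, and prescribed chains of memories in a rate model with synaptic depression \cite{Agu17}. Both the percolation hypothesis and the recursion hypothesis, however, concern the choice among many competing memories, repeated without limit. To our knowledge that choice has not been derived from the network equations.

A separate literature takes a rule of choice as its starting point. In the tourist walk of Lima, Martinez and Kinouchi \cite{Lim01}, one moves to the nearest site not recently visited. Tsodyks and coworkers postulated a similar rule for free recall \cite{Rom13}, supported it by simulating a network with oscillating inhibition \cite{Rec15}, and deduced that about $\sqrt{3\pi p/2}$ out of $p$ items are recalled \cite{Nai20}.

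The purpose of this study is to prove that the latching network obeys such a rule exactly and for all times, in a regime of weak correlations, fully active patterns, instantaneous inhibition and many Potts states. Within that regime we then settle both hypotheses. For random correlations there is a sharp transition to infinite latching, at a load that exceeds the percolation load by a diverging factor. For designed correlations, latching can carry out any computation that fits in a working memory proportional to the adaptation time. The model is defined in Sec.~\ref{sec:model}, and the results are stated in Sec.~\ref{sec:latch} and proved in Sec.~\ref{sec:proof}. The last section discusses their implications and limits.

\section{The model}\label{sec:model}

\subsection{Potts units}

We use the equations of Ref.~\cite{Rus12}, with full connectivity and sparsity $a=1$. There are $N$ units, each with $S$ active states and one inactive state. Pattern $\mu\in\{1,\dots,p\}$ assigns to unit $i$ a state $\xi_i^\mu\in\{1,\dots,S\}$. Let $e_i^\mu\in\mathbb R^S$ be the corresponding basis vector and $v_i^\mu=e_i^\mu-\mathbf 1/S$. Unit $i$ has activities $\sigma_i=(\sigma_i^1,\dots,\sigma_i^S)$, with sum $s_i\le1$, and receives the field
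\begin{equation}\label{eq:field}
h_i=\sum_{j\ne i}J_{ij}\sigma_j+w\Big(\sigma_i-\frac{s_i}{S}\mathbf 1\Big),\qquad
J_{ij}=\frac{1}{(N-1)(1-1/S)}\sum_{\mu=1}^p v_i^\mu (v_j^\mu)^{\mathsf T},
\end{equation}
where $w$ is the local feedback. Retrieval is measured by the overlaps
\begin{equation}
m^\mu=\frac{1}{(N-1)(1-1/S)}\sum_j v_j^\mu\cdot\sigma_j .
\end{equation}
We write $\av{\cdot}$ for the average over units and $\|f\|_q=\av{|f|^q}^{1/q}$. For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms.

\subsection{The rapidly adapting regime}

Time is measured in units of the integration time $\tau_1$, and $\tau=\tau_2/\tau_1$ is the adaptation time. The inputs $r_i$ and the state-specific thresholds $\theta_i$, both in $\mathbb R^S$, obey
\begin{equation}\label{eq:dyn}
\dot r_i=h_i-\theta_i-r_i,\qquad \tau\dot\theta_i=\sigma_i-\theta_i,\qquad
\sigma_i^k=\frac{e^{r_i^k/T}}{\sum_{l=1}^S e^{r_i^l/T}+e^{(U+s_i)/T}} .
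\end{equation}
Here $U$ is the constant threshold, and the generic threshold of the unit has been set equal to $s_i$. This is the limit $\tau_3\to0$ in which the percolation hypothesis was formulated \cite{Rus12}. The last equation determines $\sigma_i$ uniquely and smoothly from $r_i$. The dynamics are deterministic.

Let $\gamma>\gamma'$ be the roots $z$ of $(w-z)(1+\tau z)=1$. We assume throughout that
\begin{equation}\label{eq:range}
\tau\ge4,\qquad \frac{2}{\sqrt\tau}-\frac1\tau<w<1,\qquad \gamma\tau\notin\mathbb N,
\end{equation}
and define the \emph{refractory length}
\begin{equation}
\ell=\lceil\gamma\tau\rceil .
\end{equation}
Under (\ref{eq:range}) the roots are real, $0<\gamma'<\gamma<w$, and $\ell\ge2$. For instance $\tau=10$ and $w=0.8$ give $\gamma\simeq0.67$ and $\ell=7$.

Three constants $\Gamma\ge1$ and $\delta,U_0>0$, depending only on $w$ and $\tau$, will be fixed in Sec.~\ref{sec:proof}. The other parameters are required to satisfy
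\begin{equation}\label{eq:small}
0<U\le U_0,\qquad S\ge U^{-2},\qquad 0<T\le U^4/\ln S,\qquad N\ge pU^{-2}.
\end{equation}
Only the last condition involves $p$. The number of memories may thus far exceed $S$, with each local state taking part in many of them.

\subsection{Correlated patterns}

Correlations are described by a weighted graph on the memories, with $A_{\mu\nu}=A_{\nu\mu}>0$ on its \emph{links} and $A_{\mu\nu}=0$ elsewhere. The graph is \emph{admissible} if every link has $\Gamma U\le A_{\mu\nu}\le U^{1-\delta}$, and any two links at the same memory differ in weight by at least $U$. Its degrees are then at most $U^{-\delta}$.

Let $q_{\mu\nu}$ be the fraction of units with $\xi_i^\mu=\xi_i^\nu$. The patterns \emph{realize} the graph if, for every $\mu$ and every $b\in\mathbb R^p$,
\begin{align}
\sum_{\nu\ne\mu}\big(q_{\mu\nu}-1/S-A_{\mu\nu}\big)^2&\le U^4,\label{eq:C1}\\
\Big\|\,\big|\textstyle\sum_\nu b_\nu v_i^\nu\big|_\infty\Big\|_{1/\delta}&\le U^{-\delta}|b|,\label{eq:C2}\\
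\Big\langle\big|e_i^\mu\cdot\textstyle\sum_{\nu\ne\mu} b_\nu v_i^\nu\big|\Big\rangle&\le \sqrt U\,|b|.\label{eq:C3}
\end{align}
The first condition says that $A$ is the correlation in excess of chance. The other two say that the crosstalk is spread over units and states, as it is for random patterns.

A simple factor algorithm, in the spirit of Ref.~\cite{Tre05}, produces such patterns. Split the links greedily into $F\le2U^{-\delta}$ matchings. Independently at each unit, pick one of the matchings uniformly, and keep each of its links with probability $FA_{\mu\nu}$. Give the two ends of each kept link a common uniform state, and every other memory a uniform state of its own, all independently.

\begin{proposition}\label{prop:gen}
There is $K=K(w,\tau)$ such that, for $U\le U_0$, $S\ge U^{-2}$ and $N\ge(p/U)^K$, the algorithm realizes any given admissible graph with probability at least $1-e^{-p}$.
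\end{proposition}

\section{Latching sequences}\label{sec:latch}

\subsection{The transition rule}

The \emph{greedy walk} from $\mu_1$ is defined as follows. Having visited $\mu_1,\dots,\mu_n$, call the last $\ell$ of them \emph{tired}. Move to the memory $\mu_{n+1}$ that has the strongest link with $\mu_n$, among those that are not tired. If there is none, stop.

\begin{theorem}\label{thm:rule}
Assume (\ref{eq:range}) and (\ref{eq:small}), and let the patterns realize an admissible graph. Cue memory $\mu_1$ by setting $r_i(0)=(2+1/\gamma)Ue_i^{\mu_1}$ and $\theta_i(0)=0$. Then the network retrieves exactly the memories $\mu_1,\mu_2,\dots$ of the greedy walk, in that order.

More precisely, with $t_0=0$, each term $\mu_n$ of the walk has a time $t_n$ such that $\frac1{2\gamma}\ln\frac1U\le t_n-t_{n-1}\le\frac2\gamma\ln\frac1U$ and
\begin{equation}\label{eq:clean}
\max_{[t_{n-1},t_n]}m^{\mu_n}\ge1-\sqrt U,\qquad \max_{[t_{n-1},t_n]}\sum_{\nu\ne\mu_n}(m^\nu)^2\le U .
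\end{equation}
If the walk stops at $\mu_n$, then $\av{s}\le U$ and $|m|^2\le U$ for all $t\ge t_n$.
\end{theorem}

The value of $\ell$ has a simple meaning. A new memory grows from size $U$ at rate $\gamma$, which takes a time close to $\gamma^{-1}\ln(1/U)$. The fatigue of an old memory decays to size $U$ in a time close to $\tau\ln(1/U)$. The ratio of the two times is $\gamma\tau$.

\subsection{Finite and sustained latching}

Link each pair of memories independently with probability $d/p$, and put the links in a uniformly random order. We call a weighted graph \emph{randomly ranked} if, at each memory, its weights increase along this order. Independent weights with a common continuous distribution are one example.

\begin{theorem}\label{thm:phase}
Fix $w,\tau$ as in (\ref{eq:range}) and let $p\to\infty$, with $0<d=d(p)\le\ln^2p$. Suppose that the graph is randomly ranked, and that the hypotheses of Theorem~\ref{thm:rule} hold with probability tending to one. Cue a fixed memory, and let $V$ be the number of distinct memories ever retrieved. Then, uniformly in the integer $n\ge0$,
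\begin{align}
\Prob(V>n)&=(1-e^{-d})^n\,e^{-n^2/(6p)}+o(1),\label{eq:V}\\
\Prob(\text{latching is infinite})&=\int_0^\infty\frac u3\,\exp\Big(-u\sqrt p\,e^{-d}-\frac{u^2}{6}\Big)\,du+o(1).\label{eq:inf}
\end{align}
The hypotheses can be met with $S\le(\ln p)^K$ and $N\le p^K$, where $K=K(w,\tau)$.
\end{theorem}

The graph acquires a giant component at $d=1$ \cite{Erd60}, and nothing happens to latching there. At any fixed $d$ the number of transitions has a geometric limit law, with mean $e^d-1$. The probability of infinite latching tends to $0$ if $d-\frac12\ln p\to-\infty$, and to $1$ if $d-\frac12\ln p\to+\infty$. For a small link probability $f=d/p$, the two critical loads are therefore
\begin{equation}\label{eq:loads}
p_{\rm percolation}\simeq\frac1f,\qquad p_{\rm latching}\simeq\frac1{2f}\ln\frac1f .
\end{equation}

A sequence ends at a memory whose only link is the one it arrived by, which happens with probability about $e^{-d}$ per step. It survives if it first closes a cycle, which takes of order $\sqrt p$ steps. The factor $e^{-n^2/(6p)}$ describing closure is the one found by Naim \emph{et al.} \cite{Nai20} for their postulated walk. Above the transition, Eq.~(\ref{eq:V}) derives the distribution behind their recall law from an autonomous Hebbian network.

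\subsection{Recursion}

Consider a circuit of $n$ two-input NOR gates that maps a binary register $y$ to a new value $\Phi(y)$. Each bit of $\Phi(y)$ is the value of some gate, and the value of the last gate is a halting bit. One step of any computer with bounded memory can be written in this form.

\begin{theorem}\label{thm:comp}
Fix $0<w<1$. For every such circuit there are $\tau=O(n)$ satisfying (\ref{eq:range}) and, for all sufficiently small $U$, an admissible graph with $O(n)$ memories and degrees at most $5$, together with a cue, with the following property. Any network that realizes this graph and satisfies (\ref{eq:small}) evaluates the circuit on $0,\Phi(0),\Phi(\Phi(0)),\dots$, using $O(n)$ latching transitions per evaluation. A gate has value $1$ exactly when a memory assigned to it is retrieved during that evaluation. Latching stops if and only if the halting bit ever equals $1$.

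Consequently, finite latching among $p$ memories can last $2^{\Omega(p)}$ transitions. Given the graph, the cue and $\ell$, deciding whether latching is finite is PSPACE-complete.
\end{theorem}

Symmetric networks with individually designed weights are known to be computationally universal \cite{Sim03}, and attractor networks with added transition terms can emulate finite automata \cite{Cot22}. In Theorem~\ref{thm:comp} the couplings are purely Hebbian, and only one memory is active at a time. The program resides in the correlations, and the register in the adaptation left by recent retrievals. We make no claim that $S$ and $N$ are polynomial in $n$, because our constants depend on $\tau$.

\section{An exact analytical approach}\label{sec:proof}

Put $c_0=(1-w)/(2\tau)$. It is smaller than $1-w$ and $1/\tau$, and also than $\gamma$, since $\gamma\gamma'=(1-w)/\tau$. Define $c>0$ by
\begin{equation}\label{eq:c}
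4c=\min\Big\{\frac14,\ 1-\frac{\gamma'}\gamma,\ \frac{c_0}\gamma,\ \frac1\gamma-1,\ \frac{\ell}{\gamma\tau}-1,\ 1-\frac{\ell-1}{\gamma\tau}\Big\}.
\end{equation}
The letter $K$ denotes constants that depend only on $w$ and $\tau$. We write $f\lesssim f'$, or $f=\tO(f')$, for $|f|\le U^{-K\delta}f'$. In Secs.~\ref{sec:unit}--\ref{sec:whole} only finitely many constants $K$ occur, and none depends on $\delta$. We choose $\delta$ small in terms of them and of $c$, and then $U_0$ small in terms of $\delta$. Thus $\lesssim$ absorbs constants and powers of $\ln(1/U)$. Note that $0\le\theta_i^k\le1$ at all times.

\subsection{The single unit terms}\label{sec:unit}

Let $g(x)=\min\{1,\max\{x,0\}\}$.

\begin{lemma}\label{lem:unit}
In each unit, with $r^{\max}=\max_k r^k$:
\begin{enumerate}
\item[(a)] $|s-g(r^{\max}-U)|\le U^3$;
\item[(b)] $\sigma^k\le (r^k)_++U^2$ for every $k$;
\item[(c)] if $r^k\ge r^l+U^2$ for all $l\ne k$, then $|\sigma^k-g(r^k-U)|+\sum_{l\ne k}\sigma^l\le U^2$.
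\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $R=T\ln\sum_le^{r^l/T}$ is within $T\ln S\le U^4$ of $r^{\max}$, and Eq.~(\ref{eq:dyn}) gives $s+T\ln[s/(1-s)]=R-U$. If $T\le s\le1-T$, then $|s-(R-U)|\le T\ln(1/T)$. Otherwise $g(R-U)$ lies between $s$ and the nearer end of $[0,1]$. This proves (a). For (b), combine $\sigma^k\le s\,e^{-(r^{\max}-r^k)/T}$ with $s\le(r^k)_++(r^{\max}-r^k)+U^3$ and $ue^{-u/T}\le T$. In (c) the other states have total activity at most $Se^{-U^2/T}\le U^3$, and (a) applies.
\end{proof}

An isolated memory, with $U$ neglected, would obey
\begin{equation}\label{eq:pulse}
\dot X=-X+(1+w)g(X)-\Theta,\qquad \tau\dot\Theta=g(X)-\Theta .
\end{equation}
Set $\kappa=1+\tau\gamma'$ and $\kappa'=1+\tau\gamma$. In the strip $0\le X\le1$ the system is linear, and
\begin{equation}\label{eq:modes}
\frac{d}{dt}(X-\kappa\Theta)=\gamma(X-\kappa\Theta),\qquad \frac{d}{dt}(X-\kappa'\Theta)=\gamma'(X-\kappa'\Theta).
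\end{equation}
The \emph{pulse} is the solution starting from $X=\kappa'\Theta=1/2$. It grows as $e^{\gamma t}$ and crosses $X=1$. It cannot stay above $1$, since there it would tend to $w<1$. On its return to $X=1$ it has $\dot X\le0$, hence $\Theta\ge w$. Then $X-\kappa\Theta<0$, because $\kappa=1/(w-\gamma')$.

Wherever $\dot X=0$ and $0<X\le1$ we have $\ddot X=-(1-w)X/\tau<0$, so $X$ decreases from then on. It cannot remain positive, or $X-\kappa\Theta$ would diverge by (\ref{eq:modes}). Thus $X$ reaches $0$ at a finite time $t_*$, with $\dot X=-\Theta_*<0$, where $\Theta_*=\Theta(t_*)$. We define
\begin{equation}
\chi=\frac12\int_0^{t_*}e^{t-t_*}g(X(t))\,dt\in(0,1),\qquad \Gamma=\frac{2+1/\gamma}{\chi}.
\end{equation}

\subsection{The signal and noise from the network}

By (\ref{eq:small}), the omitted self-coupling and the term $ws_i/S$ are both $O(U^2)$. Hence, in every component,
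\begin{equation}\label{eq:h}
h_i=\sum_\nu m^\nu v_i^\nu+w\sigma_i+O(U^2),\qquad |m^\nu|\le2 .
\end{equation}
The overlaps are linear in the activities. Let $\sigma,\sigma'$ be two configurations, and pair $m(\sigma)-m(\sigma')$ with a unit vector $b$. H\"older's inequality, condition (\ref{eq:C2}) and $|\sigma_i-\sigma_i'|_1\le2$ give
\begin{equation}\label{eq:dual}
|m(\sigma)-m(\sigma')|\le4U^{-\delta}\av{|\sigma_i-\sigma_i'|_1}^{1-\delta}\lesssim\av{|\sigma_i-\sigma_i'|_1}+U^2 .
\end{equation}
This bound does not involve $p$. In particular $|m|\lesssim1$ and $\av{|h_i|_\infty}\lesssim1$ at all times.

\subsection{Transitions}

A \emph{profile} is a list of pairs $(\varrho^\nu,\vartheta^\nu)\in[-2,U^{1-\delta}]\times[0,1]$, one for each memory, of which at most $2U^{-\delta}$ are nonzero. Its error at unit $i$ is
\begin{equation}
E_i=\Big|r_i-\sum_\nu\varrho^\nu e_i^\nu\Big|_\infty+\Big|\theta_i-\sum_\nu\vartheta^\nu e_i^\nu\Big|_\infty .
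\end{equation}
The network is \emph{primed for} $\mu$ if some profile satisfies
\begin{equation}\label{eq:primed}
\av{E}\le U^{1+3c},\qquad \vartheta^\mu=0,\qquad \varrho^\mu\ge(2+1/\gamma)U,\qquad \varrho^\nu\le\varrho^\mu-\chi U\quad(\nu\ne\mu).
\end{equation}
The next lemma returns a smaller error than it assumes. For this reason it can be iterated indefinitely.

\begin{lemma}\label{lem:step}
Let the network be primed for $\mu$ at time $0$. There is a time $D=\gamma^{-1}(1+O(\delta))\ln(1/U)$ such that (\ref{eq:clean}) holds for $\mu$ on $[0,D]$. At time $D$ the state is described, with $\av E\lesssim U^{1+4c}$, by the coefficients
\begin{equation}\label{eq:new}
\varrho^\mu_{\rm new}=0,\quad \vartheta^\mu_{\rm new}\in[\Theta_*/2,1];\qquad
\vartheta^\nu_{\rm new}=e^{-D/\tau}\vartheta^\nu,\quad
\varrho^\nu_{\rm new}=\chi'A_{\mu\nu}-\frac{\tau}{\tau-1}\vartheta^\nu_{\rm new}\quad(\nu\ne\mu),
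\end{equation}
where $\chi'\in[\chi,1]$ does not depend on $\nu$.
\end{lemma}

\begin{proof}
Introduce a reference unit, driven by the true overlap $m^\mu(t)$:
\begin{equation}\label{eq:ref}
\dot x=-x-U+m^\mu+wg(x)-\theta,\qquad\tau\dot\theta=g(x)-\theta,\qquad x(0)=\varrho^\mu-U,\quad\theta(0)=0 .
\end{equation}
Let $\eta(t)=\av{|\sigma_i-g(x)e_i^\mu|_1}$ measure how far the real units depart from it. By (\ref{eq:C1}) and (\ref{eq:dual}),
\begin{equation}\label{eq:m}
|m^\mu-g(x)|+\Big[\sum_{\nu\ne\mu}\big(m^\nu-g(x)A_{\mu\nu}\big)^2\Big]^{1/2}\lesssim\eta+U^2 .
\end{equation}
Hence $M=[\sum_{\nu\ne\mu}(m^\nu)^2]^{1/2}$ satisfies $M\lesssim Ug(x)+\eta+U^2$.

Let $t^\circ$ be the first time at which $x=1/2$, and $D'$ the first later time at which $x=U^{3/4}$. Put
\[
\epsilon(t)=\min\{U^{1+c}e^{\gamma t},U^{1-c}\},\qquad \lambda(t)=\min\{Ue^{\gamma t},U^{3/4}\},
\]
so that $\epsilon\le U^c\lambda$. In Steps 1--3 we work on an initial segment of $[0,D']$ on which $\eta\le\epsilon$, and we show that in fact $\eta\lesssim U^c\epsilon$ there. At $t=0$ the argument does not use the assumption. By continuity the improved bound then holds on all of $[0,D']$.

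\emph{Step 1: the reference unit.} Let $(\bar x,\bar\theta)$ solve $\dot{\bar x}=w\bar x-\bar\theta-U$, $\tau\dot{\bar\theta}=\bar x-\bar\theta$, with the initial data of (\ref{eq:ref}). Its time derivative obeys (\ref{eq:modes}), so $\dot{\bar x}=\alpha e^{\gamma t}+\alpha'e^{\gamma't}$, where
\[
\alpha=\frac{\kappa'}{\kappa'-\kappa}\big(\gamma x(0)-U\big),\qquad\alpha+\alpha'=wx(0)-U .
\]
Both numbers are at least $\gamma U$, by (\ref{eq:primed}). Therefore $x(0)+U(e^{\gamma t}-1)\le\bar x(t)\lesssim Ue^{\gamma t}$.

While $0\le x\le1/2$ and $t\le2\gamma^{-1}\ln(1/U)$, Duhamel's formula and (\ref{eq:m}) give $|x-\bar x|\lesssim U^{1+c}e^{\gamma t}$. So $x$ stays positive, and $e^{\gamma t^\circ}=U^{-1+O(\delta)}$. The combination $x-\kappa'\theta$ grows only at rate $\gamma'$, under a forcing $\tO(U^{1-c})$. At time $t^\circ$ it is thus $\tO(U^{1-c-\gamma'/\gamma})=o(1)$ as $U\to0$.

After $t^\circ$, Eq.~(\ref{eq:ref}) is an $o(1)$ perturbation of the Lipschitz system (\ref{eq:pulse}), started within $o(1)$ of the pulse. The pulse crosses zero transversally. Hence $x$ exceeds $1$ on the way, $D'=t^\circ+t_*+o(1)$, and $\theta(D')=\Theta_*+o(1)$. Up to time $D'$ we have
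\begin{equation}\label{eq:margin}
x(t)\lesssim\min\{Ue^{\gamma t},1\},\qquad x(t)\ge x(t)-x(0)+\chi U\ge\tfrac12\chi\lambda(t).
\end{equation}

\emph{Step 2: individual units.} For unit $i$ put $k=\xi_i^\mu$ and define
\[
\Delta_i=|r_i^k-U-x|+|\theta_i^k-\theta|,\qquad\rho_i=\max_{l\ne k}(r_i^l)_+ .
\]
Call the unit \emph{astray} when $r_i^k<\rho_i+U^2$. Let $W_i=\rho_i$ in that case, and $W_i=0$ otherwise. Lemma~\ref{lem:unit}(a,c) gives
\begin{equation}\label{eq:W}
|\sigma_i-g(r_i^k-U)e_i^\mu|_1\le K(W_i+U^2).
\end{equation}
The crosstalk on all states, and on state $k$ alone, is measured by
\[
\phi_i=\Big|\sum_{\nu\ne\mu}m^\nu v_i^\nu\Big|_\infty+U^2,\qquad
\phi_i^\circ=\Big|e_i^\mu\cdot\sum_{\nu\ne\mu}m^\nu v_i^\nu\Big|+U^2\le\phi_i .
\]
Conditions (\ref{eq:C2}) and (\ref{eq:C3}) give $\|\phi\|_{1/\delta}\lesssim M+U^2$ and $\av{\phi^\circ}\le\sqrt UM+U^2$. Under our assumption, $M\lesssim\epsilon$. By (\ref{eq:h}), Lemma~\ref{lem:unit}(b) and $\theta_i\ge0$,
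\begin{equation}\label{eq:rival}
\rho_i(t)\le\rho_i(0)e^{-(1-w)t}+\zeta_i(t),\qquad\zeta_i(t)=K\int_0^te^{-(1-w)(t-t')}\phi_i(t')\,dt' .
\end{equation}
Initially every $r_i^l$ is at most $E_i+\tO(U)$. The same argument for state $k$, which has the extra input $m^\mu$, therefore yields
\begin{equation}\label{eq:crude}
s_i\lesssim E_i+\zeta_i+\min\{Ue^{\gamma t},1\}.
\end{equation}

Next let $u=r_i^k-U-x$ and $u'=\theta_i^k-\theta$. Write $g(r_i^k-U)-g(x)=\beta u$, with $0\le\beta\le1$. Up to errors $O(W_i+\phi_i^\circ)$,
\[
\dot u=-(1-w\beta)u-u',\qquad\tau\dot u'=\beta u-u' .
\]
Without the errors, and using $1-\beta\le1-w\beta\le1$, we would have
\[
\tfrac12\tfrac{d}{dt}(u^2+\tau u'^2)=-(1-w\beta)u^2-(1-\beta)uu'-u'^2\le-c_0(u^2+\tau u'^2).
\]
Including them, we obtain
\begin{equation}\label{eq:contract}
\Delta_i(t)\le K\Delta_i(0)e^{-c_0t}+K\int_0^te^{-c_0(t-t')}(W_i+\phi_i^\circ)\,dt' .
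\end{equation}

\emph{Step 3: few units go astray.} Let $B$ be the set of units at which two memories with nonzero profile share a state. By (\ref{eq:C1}) it holds a fraction $\tO(U)$ of the units. Outside $B$ we have $\Delta_i(0)\le E_i$ and $\rho_i(0)\le\varrho^\mu-\chi U+E_i$. Until such a unit first goes astray, $W_i=0$. Since $\lambda$ is nondecreasing, Eqs.~(\ref{eq:margin}), (\ref{eq:rival}) and (\ref{eq:contract}) then give
\[
r_i^k-\rho_i\ge\lambda(t)\big(\tfrac12\chi-KI_i\big),\qquad I_i=\frac{E_i}U+\int\frac{\phi_i}{\lambda}\,dt',
\]
where the integral runs over the whole segment. So a unit outside $B$ with $I_i\le\chi/(4K)$ never goes astray.

The first term of $I_i$ has mean at most $U^{3c}$, and the second has $\|\cdot\|_3\lesssim U^c$. By Markov's inequality, the fraction of units that ever go astray is $\tO(U^{3c})$. H\"older's inequality in (\ref{eq:rival}) now gives
\[
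\av W\lesssim\av E+(U+\epsilon)U^{3c}\lesssim U^{1+2c}.
\]
Use (\ref{eq:W}) and (\ref{eq:contract}) outside $B$, and (\ref{eq:crude}) on $B$. The result is
\[
\eta\lesssim U^{1+2c}+\sqrt U\,\epsilon+U\min\{Ue^{\gamma t},1\}\lesssim U^c\epsilon ,
\]
which is the improved bound. In particular $\eta\lesssim U$ and $M\lesssim U$ on $[0,D']$.

\emph{Step 4: the error decays.} We now know that $\|\zeta\|_{1/\delta}\lesssim U$ and $\av\rho\lesssim U$. Counting $B$ as well, $\av{\Delta(0)}\lesssim U$, so $\av\Delta\lesssim U$ by (\ref{eq:contract}). A unit that is astray at time $t$ has $\Delta_i+\rho_i\ge x\ge\chi\lambda/2$. The fraction of such units is therefore $\tO(U/\lambda)=\tO(e^{-\gamma t}+U^{1/4})$. By (\ref{eq:rival}) and H\"older's inequality, $\av W\lesssim Ue^{-c_0t}+U^{5/4}$. Applying (\ref{eq:W}) and (\ref{eq:contract}) to all units, we find
\begin{equation}\label{eq:decay}
\eta(t)\lesssim Ue^{-c_0t}+U^{5/4}\qquad(0\le t\le D').
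\end{equation}

\emph{Step 5: the end of the pulse.} At time $D'$ we have $\av{\max_l(r_i^l)_+}\lesssim U^{3/4}$. This average grows at rate at most $\av{|h_i|_\infty}\lesssim1$. For a further time $3U^{3/4}/\Theta_*$, therefore, $\av s$, $|m|$, $|x|$ and $\eta$ are all $\tO(U^{3/4})$, and $\dot x=-\Theta_*+o(1)$. Within that time $x$ reaches $-U$, and we call this moment $D$. Together with (\ref{eq:m}) and Steps 1 and 3, this proves (\ref{eq:clean}). Moreover, by (\ref{eq:decay}) and (\ref{eq:c}),
\begin{equation}\label{eq:int}
\int_0^De^{-(D-t)/\tau}(\eta+U^2)\,dt\lesssim U^{1+c_0/\gamma}+U^{5/4}\lesssim U^{1+4c}.
\end{equation}

\emph{Step 6: the new profile.} The variables $r_i$ and $\theta_i$ are linear functionals of their initial values, of $\sigma_i$ and of $h_i$, with kernels bounded by $Ke^{-t/\tau}$. Replace the initial values by the profile, $\sigma_i$ by $g(x)e_i^\mu$, and $h_i$ by
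\[
\big(m^\mu+wg(x)\big)e_i^\mu+g(x)\sum_{\nu\ne\mu}A_{\mu\nu}e_i^\nu .
\]
By (\ref{eq:h}), (\ref{eq:m}) and (\ref{eq:C2}), the last two replacements have mean error $\tO(\eta+U^2)$. The resulting mean error at time $D$ is $\tO(U^{1+4c})$, by (\ref{eq:int}) and $\av Ee^{-D/\tau}\le Ue^{-c_0D}$.

After the replacement, the coefficients of $e_i^\mu$ are $x(D)+U=0$ and $\theta(D)=\Theta_*+o(1)$. For $\nu\ne\mu$ they are
\[
\chi'A_{\mu\nu}+e^{-D}\varrho^\nu-\frac{\tau}{\tau-1}\big(e^{-D/\tau}-e^{-D}\big)\vartheta^\nu\qquad\text{and}\qquad e^{-D/\tau}\vartheta^\nu .
\]
Here $\chi'=\int_0^De^{t-D}g(x)\,dt$, which lies in $[\chi,1]$ by Step 1. Finally $e^{-D}\lesssim U^{1/\gamma}\le U^{1+4c}$, so the $\tO(1)$ terms proportional to $e^{-D}$ can be moved into the error.
\end{proof}

\subsection{The whole sequence}\label{sec:whole}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
The cue primes the network for $\mu_1$, with zero error. We apply Lemma~\ref{lem:step} repeatedly, and let $t_n$ be the end of the $n$th application. Inductively, at time $t_{n-1}$ the network is primed for $\mu_n$, and $\vartheta^\nu\ne0$ only for tired memories. By (\ref{eq:new}), at time $t_n$ the memory $\mu_{n-j}$, for $0\le j\le\min\{\ell,n-1\}$, has
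\[
\vartheta=U^{j/(\gamma\tau)+O(\delta)} .
\]
For $j=\ell$ this is $\tO(U^{1+4c})$, by (\ref{eq:c}). We move it into the error, together with its contribution to $\varrho$. The total error is still $\tO(U^{1+4c})$, and so at most $U^{1+3c}$.

For $j\le\ell-1$ we have $\vartheta\ge U^{1-c}$, which exceeds every link weight. Hence all tired memories have $\varrho\le0$, and every other memory has $\vartheta^\nu=0$ and $\varrho^\nu=\chi'A_{\mu_n\nu}$. These coefficients form a profile, with at most $\ell+U^{-\delta}$ nonzero pairs. If $\mu_n$ has a neighbor that is not tired, admissibility and the definition of $\Gamma$ give (\ref{eq:primed}) for $\mu_{n+1}$. This completes the induction.

Otherwise all $\varrho^\nu\le0$, so that $r_i^k(t_n)\le E_i$ for all $i$ and $k$. Reset $t_n$ to $0$, and redefine $\phi_i$ and $\zeta_i$ with the sum over all memories. The bound (\ref{eq:rival}) now applies to every state. With Lemma~\ref{lem:unit}(a), it gives
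\[
s_i\le E_i+(\zeta_i-U)_++U^3\le E_i+U(\zeta_i/U)^{1/\delta}+U^3 .
\]
As long as $\av s\le U^{1+c}$, Eqs.~(\ref{eq:dual}) and (\ref{eq:C2}) give $\|\zeta\|_{1/\delta}\lesssim U^{1+c}$. Then $\av{(\zeta/U)^{1/\delta}}\le U$, and $\av s\le U^{1+3c}+2U^2$. By continuity this bound holds forever, and (\ref{eq:dual}) gives $|m|^2\le U$.
\end{proof}

\subsection{Generating the patterns}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
We first check (\ref{eq:C1})--(\ref{eq:C3}) with averages over units replaced by expectations. A link is kept with probability $A_{\mu\nu}$, so $\mathbb Eq_{\mu\nu}=1/S+A_{\mu\nu}-A_{\mu\nu}/S$. The left side of (\ref{eq:C1}) is then $\tO(U^6)$.

Let $|b|=1$. Given the kept links, $\sum_\nu b_\nu v_i^\nu$ is a sum of independent centered vectors, whose squared norms add up to at most $2$. Its Euclidean norm has mean at most $\sqrt2$, and has sub-Gaussian tails by the bounded differences inequality. The left side of (\ref{eq:C2}) is thus $O(\delta^{-1/2})$.

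For (\ref{eq:C3}), condition also on $\xi_i^\mu$. The partner of $\mu$, if there is one, contributes at most $\sum_\nu A_{\mu\nu}\le U^{1-2\delta}$ on average. The remaining terms form a centered sum of variance at most $2/S\le2U^2$.

So for small $U$ each left side is at most a quarter of the corresponding right side. The left sides of (\ref{eq:C2}) and (\ref{eq:C3}) are seminorms in $b$. At the cost of a factor $2$, they need only be checked on a $\frac12$-net of the unit sphere, with at most $5^p$ points. All quantities being averaged are independent across units and bounded by $p^{1/(2\delta)}$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\subsection{The phase boundary}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
By Theorem~\ref{thm:rule} it suffices to study the greedy walk. Give each pair of memories an independent exponential \emph{cost} of mean $p$. Call the pair a link if its cost is below $d'$, where $1-e^{-d'/p}=d/p$, and let cheaper links be stronger. This reproduces the graph and its order, and $d'=d+o(1)$.

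\emph{The free walk.} Start at the cue, and always take the cheapest pair, link or not, other than the one just used. This walk \emph{closes} when it repeats a directed step, and is periodic from then on. Let $H$ be the graph of the pairs it has used. If $H$ has no cycle of length at most $\ell$, the walk never steps onto a tired memory. In that case the greedy walk is the free walk, cut off before its first step of cost at least $d'$. We call such a step \emph{death}.

Fix $L$, and follow the free walk until it closes or has found $L\sqrt p$ distinct memories $\omega_1,\omega_2,\dots$. Let $b_\mu$ be the largest cost paid so far on leaving $\mu$, or zero if $\mu$ has not been left. Given the steps taken and their costs, the unused pairs have independent costs. That of $\{\mu,\nu\}$ is $\max\{b_\mu,b_\nu\}$ plus an exponential variable of mean $p$.

A \emph{return} is a step along an unused pair to a memory already found. When $k$ memories have been found, a return to any specified one has conditional probability at most $1/(p-k)$. Indeed its pair is stochastically at least as costly as each of the $p-k$ pairs leading to new memories. Before closure, the number of steps is at most twice the number of edges of $H$. If we also stop at the $\lceil\ln p\rceil$th return, there are $O(\sqrt p)$ steps and the expected number of returns is $O(1)$. So with probability $1-o(1)$ there are fewer than $\ln p$ returns.

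Let $Y_j<Y_j'$ be the two smallest costs from $\omega_j$ to the memories not yet found when $\omega_j$ is first reached. Earlier steps have not examined these pairs. Hence the couples $(Y_j,Y_j')$, continued by fresh variables after the walk is stopped, are independent. Up to factors $1+O(p^{-1/2})$, each is distributed as the first two points of a unit Poisson process. With probability $1-o(1)$, for indices up to $L\sqrt p$:
\begin{enumerate}
\item[(i)] every $\lceil\ln^2p\rceil$ consecutive indices include a $j$ with $Y_j'<Y_{j-1}$;
\item[(ii)] $\sum_{j=2}^ke^{-Y_j}\mathbf 1\{Y_j<Y_{j-1}\}=k/3+o(\sqrt p)$, uniformly in $k$.
\end{enumerate}
For (i), the events at alternate indices are independent, with probability close to $1/4$. Statement (ii) is the law of large numbers, the mean being $\int_0^\infty e^{-3y}dy+o(1)$.

\emph{What a return does.} Mark the cue, the current memory, every memory from which a return was made, and every memory visited twice. Call $\omega_j$ \emph{remote} if no $\omega_{j'}$ with $|j'-j|\le2\ln^2p$ is marked. Near a remote memory, $H$ is a simple path, whose edge $\omega_{j'}\omega_{j'+1}$ has cost $Y_{j'}$.

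After a return to a remote $\omega_j$, the cheapest available pair is one of its two path edges. If $Y_j<Y_{j-1}$, the walk steps to $\omega_{j+1}$ and closes. Otherwise it \emph{rebounds}: it runs backwards along the path until an unused pair is cheaper than the next edge. By (i), this takes at most $\ln^2p+2$ steps. No step of a rebound costs more than an edge already used, so none is the first of cost at least $d'$.

As long as all returns land on remote memories, $O(\ln^3p)$ memories are marked, and $O(\ln^5p)$ of those found are not remote. The probability that some return lands on one of these is $O(p^{-1/2}\ln^5p)$. Likewise, the probability that some rebound ends with a return is $O(p^{-1/2}\ln^3p)$. We discard both events.

Every cycle of $H$ contains a return edge. Consider the latest one. Its target was remote, so the cycle follows the path through it for at least $\ln^2p>\ell$ edges. The greedy walk is therefore the truncated free walk.

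\emph{Death against closure.} Both outcomes are now decided at the first departure from a new memory $\omega_k$. Given the past, the cheapest available cost exceeds $y$ with a probability between $e^{-y}$ and $e^{-y(1-k/p)}$. So death has conditional probability $e^{-d}(1+o(1))$. Integrating from $y=b_{\omega_j}$, a return to $\omega_j$ has conditional probability $p^{-1}[e^{-b_{\omega_j}}+O(k/p)]$. For remote $\omega_j$ we have $b_{\omega_j}=Y_j$. By (ii), closure thus has conditional probability $k/(3p)+o(p^{-1/2})$. Death and closure coincide with probability $O(e^{-d}k/p)$.

We can therefore couple the walk with independent trials $k=1,2,\dots$, where trial $k$ gives death with probability $e^{-d}$ and, independently, closure with probability $k/(3p)$. The discrepancy per trial is $o(e^{-d})+o(p^{-1/2})$, and the expected number of trials is at most $\min\{e^d,L\sqrt p\}$. The coupling fails with probability $o(1)$. The trials last beyond $L\sqrt p$ with probability at most $e^{-L^2/6}+o(1)$, so we may let $L\to\infty$. The probability of surviving $n$ trials gives (\ref{eq:V}). Summing over the trial at which closure comes first gives (\ref{eq:inf}).

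\emph{Meeting the hypotheses.} Define the height of a link as the length of the longest sequence of links that ends with it, increases in the random order, and has consecutive members adjacent. Adjacent links have distinct heights, in the correct order. With probability $1-o(1)$ all degrees are at most $2\ln^2p$. Given such a graph, the expected number of these sequences of length $j$ is at most $p^2(4\ln^2p)^j/j!$. So with probability $1-o(1)$ all heights are at most $\ln^3p$. Take $U=(\Gamma\ln^3p)^{-1/\delta}$, $S=\lceil U^{-2}\rceil$, and weights equal to $\Gamma U$ times the heights. The graph is admissible, and Proposition~\ref{prop:gen} applies.
\end{proof}

\subsection{Latching with designed correlations}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We give the links ranks from $1$ to $7$, distinct at each memory, and weights $\Gamma U$ times their ranks. Such a graph is admissible for small $U$. By Theorem~\ref{thm:rule} we need only describe the greedy walk.

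\emph{Wires.} A wire from one memory to another is a path of two links through a private middle memory. The first link has rank $4$ and the second has rank at most $3$. Each memory will have at most one outgoing wire, and at most three incoming ones, with distinct ranks. At the middle of a wire the walk can only go forward. At its end, the walk prefers an available outgoing wire to any incoming one. Symmetric links thereby impose a direction.

\emph{Cells.} A cell consists of a center $\mathsf c$, linked to three memories $\mathsf w$, $\mathsf e$, $\mathsf r$ with ranks $7$, $6$, $5$. Each of the three has an outgoing wire. The cell is used in three ways.
\begin{enumerate}
\item[(a)] \emph{Write.} The walk enters at $\mathsf w$, with no memory of the cell tired. It visits $\mathsf w,\mathsf c,\mathsf e$ and leaves by the wire of $\mathsf e$.
\item[(b)] \emph{Read $0$.} The walk enters at $\mathsf r$, with no memory of the cell tired. It visits $\mathsf r,\mathsf c,\mathsf w$ and leaves by the wire of $\mathsf w$.
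\item[(c)] \emph{Read $1$.} The walk enters at $\mathsf r$, while $\mathsf c$ is still tired from a write. It leaves at once by the wire of $\mathsf r$.
\end{enumerate}

\emph{Gates.} Give each input of each gate its own cell. To evaluate a gate, the walk reads its two cells in turn. As soon as it reads a $1$, a wire takes it to the next gate. If it reads two zeros, it takes a wire whose middle memory signals the value $1$. It then writes, one after another, all the cells fed by this gate, and goes on to the next gate. For the halting gate, the wire signalling the value $1$ leads instead to a memory with no other link, where the walk stops.

\emph{Timing.} Arrange three copies of the circuit in a ring, so that the gates computing $\Phi(y)$ in one copy feed the register inputs of the next. Each gate is assigned its three signalling memories, one per copy. Let $G=O(n)$ be a large enough bound on the number of steps in one evaluation. Join each copy to the next by a chain of $2G$ wires, which takes $4G$ steps. Choose $\tau$ so that $\ell=7G$. This is possible within (\ref{eq:range}), with $\tau=O(n)$, because $\gamma$ is continuous in $\tau$ and tends to $w$.

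A cell is read at most $6G<\ell$ steps after it is written, so its center is still tired. Between a read and the next use of the same cell the walk crosses at least two chains, or $8G>\ell$ steps, so the whole cell has recovered. Every other memory is visited at most once per turn of the ring. Hence (a)--(c) always apply as intended.

Cue the memory $\mathsf r$ of the first cell of the first gate. No cell has been written, so the register reads $0$, and the walk evaluates the circuit on $0,\Phi(0),\dots$ as claimed. The graph has $O(n)$ memories and degrees at most $5$.

A counter with $j$ bits that halts on overflow needs $O(j)$ gates. This gives finite sequences of length $2^{\Omega(p)}$. The step map of a polynomial-space Turing machine has a circuit that can be built in polynomial time. Adding the initial configuration modulo $2$ makes the computation start at $0$, and we let the halting bit signal acceptance. This proves PSPACE-hardness. The problem lies in PSPACE because the list of tired memories, of length at most $p$, determines the future of the walk.
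\end{proof}

\section{Implications and further work}

\subsection{Percolation and the length of latching}

The solvable regime reproduces features seen by Russo and Treves \cite{Rus12} with rapid inhibition. Sequence lengths are geometric, certain memories act as traps, and near the transition both finite and infinite sequences have positive probability. It does not support the explanation by a giant component. Percolation guarantees that long paths exist, but the network commits to a single path and cannot back out of a dead end. Sustained latching therefore requires traps to be as rare as $p^{-1/2}$. This is still weaker than requiring an exit from every memory: at $d=\frac12\ln p$, about $\sqrt p$ memories have no link at all.

\subsection{Evolutionary perspective}

The results separate two notions that are joined in the hypothesis of Ref.~\cite{Tre05}. Infinite latching among randomly correlated memories is repetitive: it settles into a cycle, having visited of order $\sqrt p$ memories. Computation requires structured correlations, and its limiting resource is the refractory length. On a graph with degrees at most $\Delta$, there are at most $p\Delta^{\ell-1}$ possible lists of $\ell$ tired memories, so the working memory is at most $\log_2p+\ell\log_2\Delta$ bits. Theorem~\ref{thm:comp} shows that a number of bits proportional to $\ell$ can in fact be used. In this regime it is the ratio $\tau_2/\tau_1$, far more than the storage load, that limits the depth of recursion.

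Our theorems do not cover the parameters of the original simulations, which used sparse uncorrelated patterns, diluted connectivity and $S<10$. We need $S$ large, and Proposition~\ref{prop:gen} uses far more units than cued retrieval would. When $a<1$, the neighbors of the current memory can begin to compete on its silent units before it fades, and the rule of choice may change. The same may happen when two correlations nearly tie. Whether the balance between traps and cycle closure still locates the transition in those cases remains open.

\end{document}
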